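\documentclass[conference]{IEEEtran}
\usepackage{amssymb,mathrsfs,mathtools,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A non-minimal state for data-driven control of linear MIMO systems with lost and corrupted outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alsalti, Lopez and M\"uller showed that past inputs and $n$ selected output samples form a state of any minimal LTI system of order $n$. Their construction needs correctly delivered outputs. We extend it to outputs that are lost or arbitrarily corrupted at changing positions, provided that intact samples outnumber corrupted ones in prescribed groups of $d$ samples, each spanning at most $g$ time steps. From the same exact offline data, we obtain a state whenever any estimator can, using a window of length $\binom{n+d-1}{d}+g-1$. This length is attained for $d=2$ and odd $n\geq3$, and order $n^d$ is needed for some fault models. One LMI gives a stabilizing controller whenever any exists. If no quotient of distinct nonzero eigenvalues is a root of unity, the system tolerates $s$ corrupted samples among every $2s+1$ consecutive samples of each output. Its state is then recovered exactly by a semidefinite program whose size is polynomial for fixed $s$.
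\end{abstract}

\section{Introduction}
A single, sufficiently rich experiment determines all trajectories of a controllable linear time-invariant (LTI) system \cite{Willems05}. With measured states, this fact reduces stabilization to a linear matrix inequality (LMI) in the data \cite{Persis20}. With measured outputs, the state is usually replaced by a window of past samples, but for systems with several outputs the resulting data matrix can lose rank. Alsalti, Lopez and M\"uller \cite{ALM} removed this obstacle. Their main theorem states that the last $\ell$ inputs, where $\ell$ is the lag, and $n$ suitably selected output samples form a state. The associated data matrix has full row rank. Subsequent designs treat bounded or stochastic noise, see, e.g., \cite{Li24,Kristovic26,Moustroufis26}.

These constructions rely on the outputs reaching the controller with at most moderate errors. One lost sample can leave the state of \cite{ALM} undefined, and one gross error can make it arbitrarily wrong. If faults recur and move between the channels, a fault-free window of length $\ell$ may never occur.

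Parts of this problem have been studied. For a \emph{fixed} set of corrupted sensors, reconstruction is characterized in \cite{Fawzi14}, and its complexity is analyzed in \cite{Mao22}. A changing set is allowed in \cite{Chang18}, where the eigenvector criterion assumes distinct positive eigenvalues and decoding uses an $\ell_1$ relaxation. Data-driven reconstruction by combinatorial search and convex relaxation is considered in \cite{Yan25}. For losses alone, \cite{Babaali03} yields a finite window through a very rapidly growing recursion. In \cite{Jungers18}, observability under automaton-constrained losses, a broader class of loss patterns than ours, is shown to be decidable by means of Skolem's theorem. We know of no earlier polynomial bound on the window for general systems. Nor do we know of a convex program of polynomial size that corrects moving corruptions under the necessary eigenvector condition.

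This note makes three contributions. (i) We extend \cite[Th.~4]{ALM} to losses and corruptions that obey a majority condition on groups of $d$ samples. The result holds under a necessary and sufficient condition, needs no additional offline data, and reduces to that of \cite{ALM} in the absence of faults. (ii) We bound the window by a polynomial of degree $d$ in $n$. The bound is attained for $d=2$ and odd $n\geq3$, and its order is optimal over the class of fault models for every fixed $d$. (iii) For the two main fault models, and if no quotient of distinct nonzero eigenvalues is a root of unity, one semidefinite program (SDP) recovers the state whenever recovery is possible. Its size is polynomial for fixed $d$.

We use several known tools. Linear dynamics were lifted to forms of degree $d$ in \cite{Brockett73}. Products of residuals were used to eliminate unknown discrete choices in \cite{Vidal03,Arora11}, and kernels of moment matrices were studied in \cite{Lasserre08}. The main new step is to show that a relaxation of order $d+1$ is exact, whatever the system order and the corruptions.

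Section~\ref{sec_pre} describes the setting, and Section~\ref{sec_lim} gives the lower bounds. The state is constructed in Section~\ref{sec_state} and computed in Section~\ref{sec_sdp}. Section~\ref{sec_noise} treats noise and faulty offline data. An example and conclusions follow in Sections~\ref{sec_ex} and~\ref{sec_conc}.

\section{Notation \& Preliminaries}\label{sec_pre}
We write $w_{[a,b]}$ for the column that stacks $w_a,\ldots,w_b$, and $M^\dagger$ for the Moore--Penrose inverse. A \emph{selection matrix} consists of distinct rows of an identity matrix. A \emph{form} is a homogeneous polynomial with complex coefficients. An input is persistently exciting (PE) of order $k$ if its Hankel matrix with $k$ block rows has full row rank.

Consider an unknown minimal system
\begin{equation}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\label{eq_sys}
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The usual observability, Toeplitz and controllability matrices satisfy
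\begin{equation}
\begin{aligned}
y_{[t-j,t-1]}&=\mathscr O_jx_{t-j}+\mathscr T_ju_{[t-j,t-1]},\\
x_t&=A^jx_{t-j}+\mathscr C_ju_{[t-j,t-1]}.
\end{aligned}\label{eq_win}
\end{equation}
The lag $\ell$ is the least $j$ with $\operatorname{rank}\mathscr O_j=n$.

For $\rho>0$, let $\mathcal X_\rho\subseteq\mathbb C^n$ be the sum of the generalized eigenspaces of $A$ for the eigenvalues with $|\lambda|<\rho$. The system is \emph{$\rho$-nondegenerate} if no quotient of two distinct eigenvalues of modulus at least $\rho$ is a root of unity. It is \emph{nondegenerate} if this holds for all $\rho>0$. Repeated and zero eigenvalues are allowed.

Exact data $\{u_k^{\rm d},y_k^{\rm d}\}_{k=-\ell}^{N-1}$ are recorded offline, with an input that is PE of order $\ell+n+1$. Data matrices with subscript $0$ collect the times $0,\ldots,N-1$, and those with subscript $1$ the times $1,\ldots,N$. We need two published results.

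\begin{theorem}[{\cite[Th.~4 and Sec.~IV]{ALM}}]\label{thm_alm}
The data determine a selection matrix $\overline\Theta\in\mathbb R^{n\times p\ell}$ with $\overline\Theta\mathscr O_\ell$ invertible. The vector
\[
\bar z_t=\begin{bmatrix}u_{[t-\ell,t-1]}\\ \overline\Theta y_{[t-\ell,t-1]}\end{bmatrix}
\]
is the state of a realization $(\overline A,\overline B,\overline C,D)$ of \eqref{eq_sys}, and $x_t=T\bar z_t$ with $T$ of full row rank. Its data matrix $\begin{bsmallmatrix}U_0\\Z_0\end{bsmallmatrix}$ has full row rank.
\end{theorem}

\begin{theorem}[{\cite[Th.~3]{Persis20}}]\label{thm_dpt}
Let input-state data of a pair $(A,B)$ be such that $\begin{bsmallmatrix}U_0\\X_0\end{bsmallmatrix}$ has full row rank. Then $A+BK$ is Schur if and only if $K=U_0\Gamma(X_0\Gamma)^{-1}$ for some $\Gamma$ with $\begin{bsmallmatrix}X_0\Gamma&X_1\Gamma\\(X_1\Gamma)^\top&X_0\Gamma\end{bsmallmatrix}\succ0$.
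\end{theorem}

By the rank condition in Theorem~\ref{thm_alm}, the data determine $(\overline A,\overline B,\overline C,D)$, and $T\overline A=AT$, $\overline C=CT$. The observability matrix of $(\overline C,\overline A)$ with $\ell$ block rows is therefore $\mathscr O_\ell T$. We fix the state coordinates by $\overline\Theta\mathscr O_\ell=I$. Then $T$, $X_0=TZ_0$ and $X_1=TZ_1$ are known, $\begin{bsmallmatrix}U_0\\X_0\end{bsmallmatrix}$ has full row rank, and
\begin{equation}
\begin{bmatrix}B&A\\D&C\end{bmatrix}=\begin{bmatrix}X_1\\Y_0\end{bmatrix}\begin{bmatrix}U_0\\X_0\end{bmatrix}^\dagger.\label{eq_real}
\end{equation}
This is a standard realization step, cf.\ \cite{Moonen89}. It makes every system matrix used below a function of the data.

During operation, the controller knows its inputs and receives a signal $\tilde y$. Each scalar output sample is \emph{intact}, \emph{lost}, or \emph{corrupted}, i.e., replaced by any other real number. The controller sees which samples are lost, but not which are corrupted.

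A \emph{fault model} consists of integers $d,g\geq1$ and a nonempty family $\mathcal I$ of $d$-element subsets of $\{1,\ldots,pg\}$. For $I\in\mathcal I$ and $t\geq0$, the entries of $y_{[t,t+g-1]}$ indexed by $I$ form a \emph{group}. Faults are \emph{admissible} if every group contains more intact than corrupted samples. The two main cases are the following.
\begin{itemize}
\item[(S)] \emph{Spatial model.} Here $g=1$, $d\leq p$, and $\mathcal I$ contains all $d$-element subsets. At each time, any $a$ outputs may be lost and any $b$ corrupted, as long as $a+2b<d$.
\item[(T)] \emph{Temporal model.} Here $g=d$, and a group consists of $d$ consecutive samples of one output. Any $a$ of them may be lost and any $b$ corrupted, as long as $a+2b<d$.
\end{itemize}
For $d=1$, both reduce to the fault-free setting of \cite{ALM}.

\section{Limitations of short windows}\label{sec_lim}
Let $c_i$ be the $i$th row of $\mathscr O_g$ and put $\pi_I(x)=\prod_{i\in I}(c_ix)$. Define the set of \emph{hidden states}
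\begin{equation}
\mathcal N=\{x\in\mathbb R^n:\pi_I(A^jx)=0\ \ \forall I\in\mathcal I,\ j\geq0\}.
\end{equation}
This set need not be a subspace. No estimator or controller can detect its elements.

\begin{lemma}\label{lem_hidden}
For each $x\in\mathcal N$, there are admissible losses under which the initial states $0$ and $x$ produce the same received signal, for every input and under every deterministic causal controller. The two states differ by $A^tx$ at time $t$.
\end{lemma}
\begin{proof}
Lose exactly the samples at which the free response $CA^tx$ is nonzero. Every group contains a zero of this response, so the losses are admissible. Equal inputs give equal received samples. By induction on $t$, a causal controller applies equal inputs in both cases.
\end{proof}

Moving faults can be more harmful than fixed ones. For instance, let $A$ be the cyclic shift, $n\geq2$, and $C=I$. The system is observable from each single output, yet one moving loss hides a unit vector forever.

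Even if $\mathcal N=\{0\}$, windows of length $\ell$ or $n$ can fail. We call a length $k$ \emph{too short} if, under some admissible losses, two trajectories with $u=0$ give the same received samples at the times $0,\ldots,k-1$ but have different states at time $k$. The next constructions are modeled on Wielandt's extremal matrix \cite{Wielandt50} and on the prime counters of \cite{Stockmeyer73}.

\begin{theorem}\label{thm_lower}
(i) For every odd $n\geq3$, there is a minimal nondegenerate SISO system of order $n$ for which the length $\binom{n+1}{2}$ is too short under (T) with $d=2$. There is also a minimal nondegenerate system of order $n$ with two outputs, observable from each, for which $\binom{n+1}{2}-1$ is too short under (S) with $d=2$.

(ii) Let $d\geq2$ and let $q_1,\ldots,q_d$ be distinct primes. There are a minimal system of order $n=1+\sum_i(q_i-1)$ and a fault model with groups of size $d$ and $g=1$, such that $\mathcal N=\{0\}$ but the length $q_1\cdots q_d-1$ is too short.
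\end{theorem}
\begin{proof}
(i) Take a minimal realization of $1/(z^n-z^2-\theta)$, with $\theta$ real and transcendental. Then $A$ is invertible. Suppose that $\lambda$ and $\omega\lambda$ are eigenvalues, where $\omega\neq1$ is a root of unity. Then $(\omega^n-1)\lambda^n=(\omega^2-1)\lambda^2$. Since $n$ is odd, the two coefficients are not both zero. Hence $\lambda$, and with it $\theta$, is algebraic, which is false. The system is thus nondegenerate.

Its free responses are the solutions of $\eta_t=\eta_{t-n+2}+\theta\eta_{t-n}$. Consider the two-sided solution with $\eta_{-n+1}=\cdots=\eta_{-1}=0$ and $\eta_0=1$.

For $t\geq0$, induction shows that $\eta_t\neq0$ only if $t=kn-2j$ with $0\leq j\leq k$. Two consecutive integers of this kind have different parity, so they belong to different values $k<k'$. Then $k'(n-2)\leq kn+1\leq(k'-1)n+1$, which gives $k'\geq(n-1)/2$. One of the two integers is therefore at least $t_1=(n-1)(n-2)/2$.

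For $-2n+1\leq t\leq-n-1$, the recurrence gives $\eta_t=-\eta_{t+2}/\theta$. Since $-n+1$ is even, $\eta_t$ vanishes for all even $t$ between $-2n+2$ and $-2$. Also $\eta_{-1}=0$.

Hence no two consecutive samples are nonzero at the $t_1+2n-1=\binom{n+1}{2}$ times from $-2n+1$ to $t_1-1$. Shift this interval to start at $0$, lose its nonzero samples, and deliver all others. These losses are admissible under (T), and only zeros are received on the interval. The state at its end is nonzero because $A$ is invertible. For (S), use the output matrix $\begin{bsmallmatrix}C\\CA\end{bsmallmatrix}$, whose free response is $(\eta_t,\eta_{t+1})$.

(ii) Let the state be $(v^1,\ldots,v^d)$, where the vectors $v^i\in\mathbb R^{q_i}$ all have the same entry sum $\sigma$. Index the entries of $v^i$ modulo $q_i$. Let $A$ shift each $v^i$ cyclically by one position, and let $B=I$ and $D=0$.

For each $(i,j)$, introduce $d-1$ outputs equal to $v^i_j$ and one equal to $\sigma-v^i_j$, and let these form a group. One further group contains one copy of each of $v^1_0,\ldots,v^d_0$.

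In a hidden state, every entry equals $0$ or $\sigma$. If the state is nonzero, then $\sigma\neq0$ and each $v^i$ has exactly one nonzero entry. By the Chinese remainder theorem, these entries are all at position $0$ at some time. The last group then contains no zero, a contradiction. Thus $\mathcal N=\{0\}$.

If each $v^i$ starts as the unit vector at position $1$, this coincidence first occurs at time $q_1\cdots q_d-1$. At all earlier times, every nonzero sample may be lost.
\end{proof}

For fixed $d$ and large consecutive primes, the prime number theorem gives $q_1\cdots q_d=(1+o(1))(n/d)^d$. We next show that a window of order $n^d$ suffices whenever any window does.

\section{A non-minimal state from faulty samples}\label{sec_state}
Let $\mathcal J_k$ be the complex span of the forms $\pi_I\circ A^j$ with $I\in\mathcal I$ and $0\leq j<k$, and let $\mathcal J=\bigcup_k\mathcal J_k$. Let $\ell_{\mathcal I}$ be the least $k\geq1$ with $\mathcal J_k=\mathcal J_{k+1}$. This integer takes over the role of the lag. The following lemma does not use minimality.

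\begin{lemma}\label{lem_lag}
We have $\mathcal J=\mathcal J_{\ell_{\mathcal I}}$ and $\ell_{\mathcal I}\leq\binom{n+d-1}{d}$. In particular, $x\in\mathbb R^n$ is hidden if $\pi_I(A^jx)=0$ for all $I\in\mathcal I$ and $j<\ell_{\mathcal I}$.
\end{lemma}
\begin{proof}
Since $\mathcal J_{k+1}=\mathcal J_1+\{f\circ A:f\in\mathcal J_k\}$, the chain is constant from its first repetition on. If $\mathcal J_1=\{0\}$, then $\ell_{\mathcal I}=1$. Otherwise $\dim\mathcal J_k\geq k$ for $k\leq\ell_{\mathcal I}$, and the space of forms of degree $d$ has dimension $\binom{n+d-1}{d}$.
\end{proof}

Fix a window length $L\geq\ell_{\mathcal I}+g-1$. One valid choice is
\begin{equation}
L^*=\binom{n+d-1}{d}+g-1\geq n.\label{eq_L}
\end{equation}
Let $t\geq L$. A vector $\chi\in\mathbb R^n$ \emph{matches} a received sample of the window $[t-L,t-1]$ if that sample equals the corresponding entry of $\mathscr O_L\chi+\mathscr T_Lu_{[t-L,t-1]}$. It is \emph{consistent} if it matches more than half of the received samples of every group inside the window. Under admissible faults, $x_{t-L}$ is consistent.

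Take any consistent $\hat\chi$. Among the rows of $\mathscr O_L$ whose samples it matches, choose a maximal linearly independent set. Let $\Theta_t$ be the corresponding selection matrix, which has at most $n$ rows. With $\overline{\mathscr O}=\Theta_t\mathscr O_L$ and $\overline{\mathscr T}=\Theta_t\mathscr T_L$, define
\begin{equation}
\begin{aligned}
z_t&=\begin{bmatrix}u_{[t-L,t-1]}\\ \Theta_t\tilde y_{[t-L,t-1]}\end{bmatrix},\\
T_t&=\begin{bmatrix}\mathscr C_L-A^L\overline{\mathscr O}^\dagger\overline{\mathscr T}&A^L\overline{\mathscr O}^\dagger\end{bmatrix}.
\end{aligned}\label{eq_z}
\end{equation}
Both are computed from the offline data and the current window. Our main result follows.

\begin{theorem}\label{thm_main}
Consider \eqref{eq_sys}, any fault model, and $L\geq\ell_{\mathcal I}+g-1$.
\begin{itemize}
\item[(i)] For all admissible faults and all $t\geq L$, we have $x_t-T_tz_t\in A^L\mathcal N$.
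\item[(ii)] If $A^L\mathcal N=\{0\}$, then $x_t=T_tz_t$ and $T_t$ has full row rank. This applies with $L=L^*$ whenever $A^n\mathcal N=\{0\}$.
\item[(iii)] If $A^n\mathcal N\neq\{0\}$, there are admissible losses under which the model and the entire past do not determine $x_t$ at any time $t$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\chi$ and $\chi'$ be consistent. Two strict majorities intersect, so every group inside the window has a sample that both match. Hence $\pi_I(A^j(\chi-\chi'))=0$ for all $I\in\mathcal I$ and $0\leq j\leq L-g$. By Lemma~\ref{lem_lag},
\begin{equation}
\chi-\chi'\in\mathcal N.\label{eq_diff}
\end{equation}
By the choice of $\Theta_t$, every vector in $\hat\chi+\ker\overline{\mathscr O}$ matches all samples that $\hat\chi$ matches, and is therefore consistent. One such vector is $\chi'=\overline{\mathscr O}^\dagger\overline{\mathscr O}\hat\chi$. Since $\Theta_t\tilde y_{[t-L,t-1]}=\overline{\mathscr O}\hat\chi+\overline{\mathscr T}u_{[t-L,t-1]}$, we obtain
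\[
T_tz_t=A^L\chi'+\mathscr C_Lu_{[t-L,t-1]}.
\]
By \eqref{eq_win} and \eqref{eq_diff}, $x_t-T_tz_t=A^L(x_{t-L}-\chi')\in A^L\mathcal N$.

(ii) The identity follows from (i). Equation \eqref{eq_diff} also gives $\ker\overline{\mathscr O}\subseteq\mathcal N\subseteq\ker A^L$. Thus $A^L\overline{\mathscr O}^\dagger\overline{\mathscr O}=A^L$ and
\[
T_t\begin{bmatrix}I&0\\ \overline{\mathscr T}&\overline{\mathscr O}\end{bmatrix}=\begin{bmatrix}\mathscr C_L&A^L\end{bmatrix}.
\]
The image of the right-hand side contains that of $A^jB$ for every $j\geq0$, so it is $\mathbb R^n$ by controllability. The last claim follows from \eqref{eq_L}.

(iii) Choose $x\in\mathcal N$ with $A^nx\neq0$. Then $A^tx\neq0$ for all $t$, and Lemma~\ref{lem_hidden} applies.
\end{proof}

\begin{remark}
\textbf{(I.)} Without faults, $\mathcal J_k$ is spanned by the rows of $\mathscr O_k$, so $\ell_{\mathcal I}=\ell$ and $\mathcal N=\{0\}$. Taking $L=\ell$ recovers the state of \cite[Th.~4]{ALM}.

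\textbf{(II.)} A consistent vector can always be found by branching. Start from the affine set $\mathbb R^n$ and pick a point in it. If the point is inconsistent, some group contains an intact sample that it does not match. For each of the at most $d$ unmatched samples of that group, intersect the set with the equation of the sample, and repeat. Each step lowers the dimension or empties the set, and one branch retains $x_{t-L}$. At most $(n+1)d^n$ points are tested. Section~\ref{sec_sdp} avoids this exponential dependence on $n$.
\end{remark}

Stabilization needs less than reconstruction, because hidden states that decay do no harm. One gain serves all fault patterns.

\begin{theorem}\label{thm_ctrl}
A deterministic causal controller that achieves $x_t\to0$ for all initial states and all admissible faults exists if and only if $\mathcal N\subseteq\mathcal X_1$.

In that case, let $W$ be a real matrix of full row rank with $A$-invariant kernel and $A^L\mathcal N\subseteq\ker W\subseteq\mathcal X_1$. For all admissible faults, the feedback $u_t=KWT_tz_t$ gives
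\begin{equation}
x_{t+1}=(A+BKW)x_t,\qquad t\geq L.\label{eq_cl}
\end{equation}
The LMI
\begin{equation}
\begin{bmatrix}WX_0\Gamma&WX_1\Gamma\\(WX_1\Gamma)^\top&WX_0\Gamma\end{bmatrix}\succ0\label{eq_lmi}
\end{equation}
is feasible, and $A+BKW$ is Schur if and only if $K=U_0\Gamma(WX_0\Gamma)^{-1}$ for one of its solutions.
\end{theorem}
\begin{proof}
If $x\in\mathcal N\setminus\mathcal X_1$, then $A^tx\not\to0$, and Lemma~\ref{lem_hidden} rules out every controller. If $\mathcal N\subseteq\mathcal X_1$, a suitable $W$ exists, e.g., with kernel $\mathcal X_1\cap\mathbb R^n$. Theorem~\ref{thm_main}(i) gives $WT_tz_t=Wx_t$, and hence \eqref{eq_cl}.

Write $WA=A_WW$. The spectrum of $A+BKW$ consists of that of $A$ on $\ker W$, which is stable, and that of $A_W+WBK$. The pair $(A_W,WB)$ is controllable. Its data are $U_0$, $WX_0$ and $WX_1$, and $\begin{bsmallmatrix}U_0\\WX_0\end{bsmallmatrix}$ has full row rank. Theorem~\ref{thm_dpt} completes the proof.
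\end{proof}

When $A^L\mathcal N=\{0\}$, one may take $W=I$. After $L$ steps, the loop then behaves exactly like fault-free state feedback.

\section{Computing the state by convex optimization}\label{sec_sdp}
In this section $L=L^*$. We first isolate one mode of the system inside $\mathcal J$, using a dominant-root argument of the kind familiar from linear recurrences.

\begin{lemma}\label{lem_mode}
Let \eqref{eq_sys} be $\rho$-nondegenerate, and let $X\subseteq\mathbb C^n$ be an $A$-invariant subspace with $X\not\subseteq\mathcal X_\rho$. There are an eigenvalue $\lambda$ with $|\lambda|\geq\rho$ and a nonzero linear map $\Omega:X\to X$ with $A\Omega=\Omega A=\lambda\Omega$, such that each $\pi_I\circ\Omega$ is the restriction to $X$ of a form in $\mathcal J$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of eigenvalues of $A|_X$ of largest modulus. The multiplicative group generated by $\Sigma$, taken modulo its roots of unity, is isomorphic to some $\mathbb Z^k$. By nondegeneracy, the elements of $\Sigma$ have distinct images there. Let $\lambda$ have the lexicographically largest image.

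Suppose that $\mu_1\cdots\mu_d=\lambda^d$ for eigenvalues $\mu_i$ of $A|_X$. Comparing moduli gives $\mu_i\in\Sigma$. Comparing images then gives
\begin{equation}
\mu_1=\cdots=\mu_d=\lambda.\label{eq_ext}
\end{equation}

For $j\geq n$, the Jordan decomposition gives $A^j|_X=\sum_{\mu\neq0}\mu^jP_\mu(j)$ with matrix polynomials $P_\mu$. Let $e$ be the degree and $\Omega$ the leading coefficient of $P_\lambda$. Then $\Omega$ is a nonzero multiple of $(A-\lambda I)^e\Pi_\lambda$, where $\Pi_\lambda$ is the spectral projection on $X$ and $e+1$ is the size of the largest Jordan block for $\lambda$. Hence $A\Omega=\Omega A=\lambda\Omega$.

Expanding the product yields
\[
\pi_I\circ A^j|_X=\sum_{\nu,h}\nu^jj^hf_{\nu,h},\qquad j\geq n,
\]
with forms $f_{\nu,h}$ on $X$ and distinct pairs $(\nu,h)$, $\nu\neq0$. The sequences $(\nu^jj^h)_{j\geq n}$ are linearly independent. Each $f_{\nu,h}$ therefore lies in the span of the left-hand sides. By \eqref{eq_ext}, the coefficient for $(\nu,h)=(\lambda^d,de)$ is $\pi_I\circ\Omega$.
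\end{proof}

This turns the conditions of Section~\ref{sec_state} into an eigenvector test.

\begin{corollary}\label{cor_hautus}
Let \eqref{eq_sys} be $\rho$-nondegenerate. Then $\mathcal N\subseteq\mathcal X_\rho$ if and only if every eigenvector $v$ of $A$ with $|\lambda|\geq\rho$ has $\pi_I(v)\neq0$ for some $I\in\mathcal I$. Under (T), this always holds. Under (S), it means that each such $Cv$ has at least $d$ nonzero entries.
\end{corollary}
\begin{proof}
Suppose that all $\pi_I(v)$ vanish. Each $I$ then contains an index $i$ with $c_iA^jv=0$ for all $j$. The real and imaginary parts of $v$ are hidden, and they do not both lie in $\mathcal X_\rho$.

Conversely, let $x\in\mathcal N\setminus\mathcal X_\rho$, and apply Lemma~\ref{lem_mode} to the complex span $X$ of the vectors $A^jx$. Since $\Omega\neq0$ commutes with $A$, the vector $\Omega x$ is nonzero, and so is an eigenvector. All forms in $\mathcal J$ vanish at $x$. Hence $\pi_I(\Omega x)=0$ for every $I$.

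Under (T), the group of output $i$ gives $\pi_I(v)=\lambda^{d(d-1)/2}(c_iv)^d$, and $Cv\neq0$ by observability. The claim for (S) is immediate.
\end{proof}

For $d=2s+1$, the test for (S) is the eigenvector condition known for $s$ fixed corrupted sensors \cite{Fawzi14}. The corollary also gives $\mathcal N=\{0\}$ for both systems in Theorem~\ref{thm_lower}(i). Their shortest sufficient window is thus exactly $L^*$.

\begin{assumption}\label{asm}
For some $\rho>0$, the system is $\rho$-nondegenerate and $\mathcal N\subseteq\mathcal X_\rho$. In addition, either the fault model is (S) or (T), or every eigenvalue with $|\lambda|\geq\rho$ has geometric multiplicity one.
\end{assumption}

\begin{lemma}\label{lem_tri}
Under Assumption~\ref{asm}, there are linearly independent linear forms $\zeta_1,\ldots,\zeta_k$ with common kernel $\mathcal X_\rho$ such that
\begin{equation}
\zeta_i^d=f_i+\sum_{j<i}h_{ij}\zeta_j,\label{eq_tri}
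\end{equation}
where $f_i\in\mathcal J$ and the $h_{ij}$ are forms of degree $d-1$.
\end{lemma}
\begin{proof}
Suppose that $\zeta_1,\ldots,\zeta_{i-1}$ have been chosen, and that their common kernel $X$ is $A$-invariant and strictly contains $\mathcal X_\rho$. Initially $X=\mathbb C^n$. Take $\lambda$ and $\Omega$ from Lemma~\ref{lem_mode}. The nonzero vectors of $E=\operatorname{im}\Omega$ are eigenvectors, so they pass the test of Corollary~\ref{cor_hautus}. We claim that the span of the forms $\pi_I|_E$ contains $\eta^d$ for a nonzero linear form $\eta$ on $E$.

If $\dim E=1$, any nonzero $\pi_I|_E$ is such a power. Under (T), each $\pi_I|_E$ is a $d$th power, and one of them is nonzero.

Under (S), the rows of $C$ that remain after deleting any $d-1$ rows span the dual of $E$. Consider a product of $h<d$ rows with distinct indices. On $E$, its product with any linear form is therefore a combination of products of $h+1$ rows with distinct indices. By induction, the $\pi_I|_E$ span all forms of degree $d$ on $E$, as observed in \cite{Tohaneanu10}. This proves the claim.

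Let $\zeta_i$ be a linear extension of $\eta\circ\Omega$ to $\mathbb C^n$. It is nonzero on $X$. By Lemma~\ref{lem_mode}, $\zeta_i^d$ agrees on $X$ with some $f_i\in\mathcal J$, which gives \eqref{eq_tri}. On $X$ we have $\zeta_i\circ A=\lambda\zeta_i$ with $|\lambda|\geq\rho$. Hence $X\cap\ker\zeta_i$ is $A$-invariant and contains $\mathcal X_\rho$. We repeat until the common kernel equals $\mathcal X_\rho$.
\end{proof}

We can now state the program. For a received sample $i$ of the window, let $o_i$ be its row of $\mathscr O_L$, and let $b_i$ be its value minus the corresponding entry of $\mathscr T_Lu_{[t-L,t-1]}$. Put
\[
r_i(\chi)=\frac{b_i-o_i\chi}{1+|b_i|},\qquad f_S=\prod_{i\in S}r_i,\qquad F=\sum_Sf_S^2.
\]
For each group inside the window, with $q$ received samples, the sum includes all sets $S$ of $\lceil q/2\rceil$ of these samples. Consider linear functionals $\Lambda$ on the real polynomials in $\chi$ of degree at most $2d+2$, and solve
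\begin{equation}
\begin{aligned}
\min_\Lambda\ &\Lambda(F)\\
\text{s.t. }&\Lambda(1)=1,\quad\Lambda(h^2)\geq0\ \text{ if }\deg h\leq d+1.
\end{aligned}\label{eq_sdp}
\end{equation}
This is an SDP with one moment matrix of size $\binom{n+d+1}{d+1}$. Forming it requires no eigenvalues. We write $\Lambda(\chi)\in\mathbb R^n$ for the vector of first moments.

\begin{theorem}\label{thm_sdp}
Let Assumption~\ref{asm} hold and let the faults be admissible.
\begin{itemize}
\item[(i)] Problem \eqref{eq_sdp} has a minimizer, and every minimizer satisfies $\Lambda(\chi)-x_{t-L}\in\mathcal X_\rho$. If $\mathcal X_\rho=\ker A^n$, then
\[
x_t=A^L\Lambda(\chi)+\mathscr C_Lu_{[t-L,t-1]}.
\]
\item[(ii)] Given $\zeta_1,\ldots,\zeta_k$, the state $x_{t-L}$ modulo $\mathcal X_\rho$ can also be computed with a number of exact arithmetic operations that is polynomial in $n,m,p,g$ for fixed $d$.
\end{itemize}
\end{theorem}
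\begin{proof}
Write $x=x_{t-L}$. A group with $q$ received samples has fewer than $\lceil q/2\rceil$ corrupted and at least $\lceil q/2\rceil$ intact ones. For an intact sample, $r_i$ is a nonzero multiple of $o_i(\chi-x)$. This has two consequences.
\begin{itemize}
\item[(a)] Every $f_S$ vanishes at $x$.
\item[(b)] For each $I\in\mathcal I$ and $0\leq j\leq L-g$, there is a set $S$ of intact samples such that $\pi_I(A^j(\chi-x))$ is a constant times the product of $f_S$ and $d-|S|$ affine functions.
\end{itemize}

(i) The cost is nonnegative on the feasible set. By (a), evaluation at $x$ is feasible and has cost zero. Every minimizer therefore satisfies $\Lambda(f_S^2)=0$ for all $S$. From here on, we use this only for sets $S$ of intact samples.

Extend $\Lambda$ complex-linearly, and let a bar conjugate the coefficients of a polynomial. Then $\langle f,h\rangle=\Lambda(f\bar h)$ is a positive semidefinite Hermitian product on the polynomials of degree at most $d+1$. By the Cauchy--Schwarz inequality, $\mathcal Z=\{f:\langle f,f\rangle=0\}$ is a subspace, and its elements are orthogonal to all of these polynomials.

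If $f\in\mathcal Z$ has degree at most $d-1$ and $l$ is affine, then
\[
\langle lf,lf\rangle=\langle f,l\bar lf\rangle=0.
\]
Hence $\mathcal Z$ contains all multiples of its elements that have degree at most $d$. By (b) and Lemma~\ref{lem_lag}, it contains $f(\chi-x)$ for every $f\in\mathcal J$.

We show by induction on $i$ that $\delta_i=\zeta_i(\chi-x)$ lies in $\mathcal Z$. If this holds for all $j<i$, then \eqref{eq_tri} gives $\delta_i^d\in\mathcal Z$. Put $\alpha_h=\Lambda((\delta_i\bar\delta_i)^h)$, so that $\alpha_d=0$. For $2\leq h\leq d$,
\[
\alpha_{h-1}^2=|\langle\delta_i^{h-1}\bar\delta_i,\delta_i^{h-2}\rangle|^2\leq\alpha_h\alpha_{h-2}.
\]
Descending from $h=d$ gives $\alpha_1=0$, i.e., $\delta_i\in\mathcal Z$.

It follows that $\zeta_i(\Lambda(\chi)-x)=\langle\delta_i,1\rangle=0$ for all $i$. Thus $\Lambda(\chi)-x\in\mathcal X_\rho$. The formula for $x_t$ follows from \eqref{eq_win} and $L\geq n$.

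(ii) Let $\mathcal P$ be the complex span of the polynomials $hf_S$, where $h$ is a monomial of degree at most $d-|S|$. By (a), (b) and Lemma~\ref{lem_lag}, every member of $\mathcal P$ vanishes at $x$, and $f(\chi-x)\in\mathcal P$ for all $f\in\mathcal J$.

Use $\zeta_1,\ldots,\zeta_k$ as the first coordinates, and put $\tau_j=\zeta_j(x)$. Suppose that $\tau_1,\ldots,\tau_{i-1}$ are known, and substitute them into $\mathcal P$. By \eqref{eq_tri}, the resulting space contains $(\zeta_i-\tau_i)^d$.

Gaussian elimination gives a basis of the members of this space that depend on $\zeta_i$ alone. They all vanish at $\tau_i$, so their monic greatest common divisor is $(\zeta_i-\tau_i)^e$ with $1\leq e\leq d$. Its second coefficient is $-e\tau_i$, which gives $\tau_i$.

There are at most $n$ eliminations. Each involves at most $\binom{n+d}{d}$ columns and $L(2pg)^d\binom{n+d}{d}$ rows. For fixed $d$, forming the rows also takes polynomially many operations.
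\end{proof}

The forms $\zeta_i$ in (ii) are found once, offline. At each step of Lemma~\ref{lem_tri}, one tries the eigenvalues in turn and tests \eqref{eq_tri} by linear algebra. With $\rho=1$, Theorem~\ref{thm_sdp} supplies the signal $Wx_t$ for Theorem~\ref{thm_ctrl} with $\ker W=\mathcal X_1\cap\mathbb R^n$, and places no condition on the stable eigenvalues.

\begin{corollary}\label{cor_half}
Let \eqref{eq_sys} be nondegenerate and $s\geq0$. Suppose that no sample is lost and that at most $s$ of every $2s+1$ consecutive samples of each output are corrupted. Then $x_t=T_tz_t$ for $L=\binom{n+2s}{2s+1}+2s$, and \eqref{eq_sdp} recovers $x_t$ exactly.
\end{corollary}
\begin{proof}
Use (T) with $d=2s+1$, and take $\rho$ so small that $\mathcal X_\rho=\ker A^n$. Apply Corollary~\ref{cor_hautus} and Theorems~\ref{thm_main} and~\ref{thm_sdp}.
\end{proof}

The corrupted fraction can thus approach one half, whatever the order of the system. Unless $A$ is nilpotent, it cannot equal one half, since $\tilde y$ could then alternate between two trajectories.

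\section{Handling noise and faulty offline data}\label{sec_noise}
Suppose first that intact samples carry errors of magnitude at most $\varepsilon$, and that a bound $R\geq\|x_{t-L}\|$, $R>0$, is known. Add to \eqref{eq_sdp} the constraint that $|\Lambda(h)|\leq1$ for every monomial $h$.

Start from $\hat\chi_0=0$ and put $R_k=2^{-k}R$. In round $k$, replace each $b_i$ by $(b_i-o_i\hat\chi_k)/R_k$, solve the SDP, and set $\hat\chi_{k+1}=\hat\chi_k+R_k\Lambda(\chi)$. The value of $\varepsilon$ is not needed.

\begin{theorem}\label{thm_noise}
Let Assumption~\ref{asm} hold with $\mathcal X_\rho=\{0\}$, so that $A$ is invertible. There is a constant $c$, depending only on the system and the fault model, such that
\[
\|\hat\chi_k-x_{t-L}\|\leq2^{-k}R+c\,\varepsilon
\]
for all $k$ and all admissible faults, however large the corruptions.
\end{theorem}
\begin{proof}
Consider one SDP with true state $x$, $\|x\|\leq1$. We claim that there is an $\varepsilon_0>0$ such that $\varepsilon\leq\varepsilon_0$ implies $\|\Lambda(\chi)-x\|\leq1/2$ for every minimizer.

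Otherwise, there is a sequence of counterexamples with $\varepsilon\to0$. The feasible set is compact. We pass to a subsequence along which the sets of lost and intact samples are constant and both $x$ and $\Lambda$ converge.

For every sample, $|r_i(x)|\leq1+\|o_i\|$, and for intact samples, $|r_i(x)|\leq\varepsilon$. Each $f_S$ has an intact factor, and evaluation at $x$ is feasible. Hence
\[
0\leq\Lambda(f_S^2)\leq\Lambda(F)\leq F(x)\to0.
\]
If $S$ consists of intact samples, $f_S$ converges to the noise-free polynomial of the limiting state. The limiting functional annihilates the squares of these polynomials. The proof of Theorem~\ref{thm_sdp}(i) then gives $\Lambda(\chi)=x$ in the limit, a contradiction.

Apply the claim to the state $(x_{t-L}-\hat\chi_k)/R_k$, whose noise level is $\varepsilon/R_k$. This shows that $\|\hat\chi_k-x_{t-L}\|\leq R_k$ up to and including the first index $k_0$, if any, with $R_{k_0}<\varepsilon/\varepsilon_0$. Since $\|\Lambda(\chi)\|\leq\sqrt n$, all later rounds together move the estimate by at most $2\sqrt nR_{k_0}$. Take $c=(1+2\sqrt n)/\varepsilon_0$.
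\end{proof}

Under (T), the offline record may be faulty as well. Although it need not contain a single fault-free window, a suitable experiment still determines the system. Here intact samples are exact, and nondegeneracy is not required.

\begin{theorem}\label{thm_offline}
Let each of the $m$ inputs be a sum of $4n+1$ sequences $\mu^t$, where all $m(4n+1)$ numbers $\mu\in(0,1)$ are distinct. Put $n'=2n+m(4n+1)$. Record $\binom{n'+d-1}{d}+d-1$ time steps from any initial state, with faults admissible under (T). Suppose that a trajectory of a system of order $n$ with this input matches more than half of the received samples in every group of the record. Then that system has the transfer matrix of \eqref{eq_sys}.
\end{theorem}
\begin{proof}
The difference of the two systems has a realization of order $2n$. Let $\Delta$ be its transfer matrix, and let $e_t$ be the difference of the $i$th outputs. Together with the input generator, this realization produces $e_t$ as a free response of order $n'$.

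Two majorities intersect, so $e_t$ has a zero among any $d$ consecutive times of the record. By Lemma~\ref{lem_lag}, this continues for all times. The Skolem--Mahler--Lech theorem \cite{Lech53} states that a complex linear recurrence sequence with infinitely many zeros vanishes on an infinite arithmetic progression.

At most $2n$ of the numbers $\mu$ equal the modulus of an eigenvalue of the difference system. For any other $\mu$, belonging to input $j$, the coefficient of $\mu^t$ in $e_t$ is $\Delta_{ij}(\mu)$. No other mode has modulus $\mu$, so this coefficient is zero by linear independence of the modes on the progression. Thus $\Delta_{ij}$ has at least $2n+1$ zeros. Its numerator has degree at most $2n$, so $\Delta_{ij}=0$.
\end{proof}

This is a uniqueness statement. We do not have an efficient algorithm for finding the system from such a record.

\section{Example}\label{sec_ex}
We revisit the system of \cite[Sec.~VI]{ALM}, for which $n=3$, $m=p=\ell=2$, and
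\[
A=\begin{bmatrix}-0.5&1.4&0.4\\-0.9&0.3&-1.5\\1.1&1&-0.4\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix}.
\]
Our hypotheses can be checked by hand. The characteristic polynomial of $10A$ is $w^3+6w^2+225w+3996$. It is strictly increasing, and its real root lies in $(-13,-12)$. It is therefore irreducible over $\mathbb Q$, with Galois group $S_3$.

If one quotient of distinct roots were a root of unity, all such quotients would be, and the roots would have equal moduli. This is impossible because $3996>13^3$. Hence the system is nondegenerate. Irreducibility also shows that it is observable from each output alone, since the unobservable subspace is rational and $A$-invariant.

Under (S) with $d=2$, an adversary may remove either output at every step. By Corollary~\ref{cor_hautus} and Theorem~\ref{thm_main}, the last six inputs and three of the received samples always form a state.

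Under (T) with $d=3$, the adversary may corrupt the first output at all times $t\equiv0$ and the second at all times $t\equiv1$ modulo $3$. Every window of length $\ell$ then contains a corrupted sample. For this and every other admissible pattern, a window of length $L^*=12$ and a $35\times35$ moment matrix recover $x_t$ exactly. In both cases, the gain is obtained from \eqref{eq_lmi} with $W=I$.

\section{Discussion and Conclusions}\label{sec_conc}
We extended the non-minimal state of \cite{ALM} to outputs that are lost or corrupted at changing positions, subject to a majority condition on groups of $d$ samples. With the same exact offline data, a window of length $L^*$ reconstructs the state whenever the entire past does, and one LMI stabilizes the system whenever any controller does. For nondegenerate systems under (S) or (T), a semidefinite relaxation of order $d+1$ performs the reconstruction whenever it is possible.

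Several questions remain. For $d\geq3$, the lower bound of order $n^d$ uses special fault models and degenerate systems, so shorter windows may suffice under (S) and (T). We do not know whether degenerate systems can be decoded in polynomial time for fixed $d$. The constant in Theorem~\ref{thm_noise} comes from a compactness argument and may be very large. Finally, an efficient counterpart of Theorem~\ref{thm_offline} would make a fault-free experiment unnecessary under (T).

\end{document}
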